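# When Aligned Effort Survives a Hard Decision: Exact Thresholds for Strategic Decision-Focused Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor that feeds an optimizer also gives people reasons to act. Their response is known to reduce regret once the share of beneficial effort exceeds a sharp threshold, provided regret changes continuously. Hard allocation rules violate this proviso, and the available bound for them contains an uncontrolled sum of jumps. We give a threshold for every decision layer, hard or regularized, over every compact feasible set and under arbitrary random responses. It covers both regret and raw cost. The jumps are replaced by one concave function of the historical law, and no smaller threshold follows from that function and the stated causal bounds. For raw cost we also identify the exact worst case for each layer, feasible set, and historical law. For a hard rule over a polytope, this worst case always equals our computable bound if and only if the polytope is 2-level. That class contains top-$k$ allocation, assignment, and unit-capacity flow.

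## 1 Introduction

Decision-focused learning (DFL) judges a predictor by the optimizer it drives (Elmachtoub & Grigas, 2022). Training may smooth that optimizer, but the deployed decision is usually discrete. When people respond to the rule, a small action can therefore cause a large change in loss.

Consider a lender with a fixed number of loans. A borrower just outside the quota repays some debt and overtakes a borrower just inside it. The repayment is a real improvement. Yet if the model had underrated the displaced borrower, the exchange can cost more than the repayment saves.

Anonymous (2026, Theorem 4.4) gives a sharp answer when regret has no such jumps. Suppose regret is absolutely continuous along the response, falls at rate at least $\kappa_{\mathcal D}$ per unit of beneficial effort, and rises at rate at most $\kappa_{\mathcal U}$ per unit of other effort. Then a beneficial share above $\beta_{\rm crit}=\kappa_{\mathcal U}/(\kappa_{\mathcal D}+\kappa_{\mathcal U})$ guarantees improvement. Deriving these slopes requires a bound involving the derivative of the optimizer. For hard rules, their Proposition 4.6 adds the sum $J_{\rm fan}$ of positive jumps along the response path. It does not bound that sum, so it gives no uniform threshold for hard decisions.

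We remove the continuity requirement. We keep the earlier bound on the true-state effect of actions. In place of the bound on optimizer sensitivity, we bound how far actions move predictions and prediction errors. For regret, improvement is then guaranteed when

$$
m(\beta)\bar E>\Psi\big(\{s(\beta)-m(\beta)\}\bar E\big),\qquad m(\beta)=\kappa_{\mathcal D}\beta-\kappa_{\mathcal U}(1-\beta).
$$

Here $\bar E$ is mean effort, $s(\beta)$ bounds prediction movement per unit of effort, and $\Psi$ depends only on the decision problem and the historical law. When $\Psi=0$, the condition is $\beta>\beta_{\rm crit}$. In general the required share depends on the amount of effort, and a small, entirely beneficial response can be harmful.

**Contributions.** There are three main results.

- **A sharp threshold for every decision layer.** Theorem 4.4 needs no differentiability of the layer, no polyhedral structure, no limit on the number of switches, and no equilibrium assumption.
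- **Exactness on the given problem.** For raw cost, Theorems 4.5 and 4.6 determine the worst case for each historical law and characterize the polytopes on which the computable bound is exact. On those polytopes the regret bound is also exact once an outside option is added.
- **A certificate from historical samples.** Theorem 4.8 estimates $\Psi$ at rate $n^{-1/2}$ and certifies all admissible responses at once.

Section 2 places these results. Sections 3–5 give the model, the certificates, and their computation. Section 6 solves an example, and Section 7 states the limits. Proofs are in the appendix.

## 2 Related Work

**Strategic effort and endogenous decisions.** Strategic classification began with manipulation (Hardt et al., 2016) and later separated gaming from improvement (Kleinberg & Raghavan, 2020; Miller et al., 2020). Efthymiou et al. (2025) characterize when effort is desirable. Anonymous (2026) connects effort shares to downstream regret, and we adopt that paper's model and true-state channel. Handina et al. (2026) study predictions consumed by strategically interacting agents. Catalán (2026) brackets cost differences in two-stage programs using a model of the demand response. Neither of these two papers concerns effort thresholds.

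**Robustness and decision surrogates.** Our duality argument is the usual one for transport-robust expectations (Blanchet & Murthy, 2019). Rodemann et al. (2026) use such expectations to bound performative risk for Lipschitz losses. Sample bounds valid at all transport radii appear in *Tight out-of-distribution assessment* (2027). For hard rules, the dual function of $\Psi$ is the gap between the backward perturbation-gradient loss of Gupta & Huang (2024) and the decision loss. A closely related expression underlies SPO+ (Elmachtoub & Grigas, 2022). What is new here is that this gap prices strategic switching, and does so exactly.

**Inverse optimization and 2-level polytopes.** Ahuja & Orlin (2001) reduce unit-weight $\ell_1$ inverse shortest-path and assignment problems to their forward problems. This is the closest precedent we know for Lemma A.1. The class of 2-level polytopes also arises in algebraic statistics and semidefinite relaxations (Sullivant, 2006; Gouveia et al., 2010).

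## 3 Problem Setup: Responses That Cross Decision Boundaries

**Running example: a close ranking.** Two borrowers compete for one loan. Their predicted costs are $(0,V)$ and their true costs are $(0,V+\varepsilon)$, where $V$ is uniform on $(0,1)$ and $\varepsilon>0$. Historical regret is zero. Reversing the ranking takes prediction movement $V$ and costs $\varepsilon$ more than the predictor believes.

Let $\mathcal S\subset\mathbb R^q$ be compact with at least two points, let $\Omega$ be continuous on $\mathcal S$, and let $\tau\ge0$. A *decision layer* is a Borel selection

$$
z(y)\in\arg\min_{z\in\mathcal S}\{y^\top z+\tau\Omega(z)\},
$$

with optimal value $v_\tau(y)$. It is *hard* if $\tau=0$. Hard layers over polytopes select vertices. Let $z^*(c)$ be a Borel minimizer of $c^\top z$ over $\mathcal S$.

A deployment unit $O$, such as a cohort, takes a random action $A\in\mathbb R_+^p$ that may depend on $O$ in any way. Structural maps $X$ and $C$ give features and true costs. For a fixed predictor $f_\theta$ and $t\in[0,1]$, put

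$$
c_t=C(O,tA),\quad y_t=f_\theta(X(O,tA)),\quad e_t=c_t-y_t,\quad z_t=z(y_t),\quad z_t^*=z^*(c_t).
$$

The loss is

$$
\ell_t=c_t^\top z_t-\omega v_0(c_t),
$$

where $\omega=1$ gives regret and $\omega=0$ gives raw cost. The *history* is the law of $(c_0,y_0)$, assumed integrable. It is *tie-free* if the layer's minimizer at $y_0$ is almost surely unique. The paths $c_t,y_t$ are jointly measurable and absolutely continuous, with $\mathbb E\int_0^1(\|\dot c_t\|+\|\dot y_t\|)\,dt<\infty$. The loss itself may jump.

Nonempty sets $\mathcal D$ and $\mathcal U$ partition the action coordinates into beneficial and undesirable ones. Write

$$
\bar E_{\mathcal D}=\mathbb E\sum_{j\in\mathcal D}A_j,\qquad \bar E_{\mathcal U}=\mathbb E\sum_{j\in\mathcal U}A_j,\qquad \bar E=\bar E_{\mathcal D}+\bar E_{\mathcal U}\in(0,\infty),\qquad \beta=\bar E_{\mathcal D}/\bar E .
$$

We measure cost vectors by their *width*

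$$
w(g)=\max_{z,z'\in\mathcal S}g^\top(z-z').
$$

This seminorm ignores shifts that affect all decisions equally.

**Condition 3.1 (Admissible response).** *For nonnegative constants $\gamma_{\mathcal D},\gamma_{\mathcal U},\delta_{\mathcal D},\delta_{\mathcal U},s_{\mathcal D},s_{\mathcal U}$,*

$$
\begin{aligned}
\mathbb E\int_0^1(z_t-\omega z_t^*)^\top\dot c_t\,dt&\le-\gamma_{\mathcal D}\bar E_{\mathcal D}+\gamma_{\mathcal U}\bar E_{\mathcal U}, &&\text{(true state)}\\
\mathbb E\int_0^1w(\dot e_t)\,dt&\le\delta_{\mathcal D}\bar E_{\mathcal D}+\delta_{\mathcal U}\bar E_{\mathcal U}, &&\text{(error drift)}\\
\mathbb E\int_0^1w(\dot y_t)\,dt&\le s_{\mathcal D}\bar E_{\mathcal D}+s_{\mathcal U}\bar E_{\mathcal U}. &&\text{(prediction movement)}
\end{aligned}
$$

A response is *pathwise admissible* if the three integrands obey these bounds almost surely for almost every $t$, with realized efforts in place of mean efforts.

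For regret, the first line is an averaged form of the true-state hypothesis of Anonymous (2026, Proposition 4.3). For smooth structural maps and predictors, the other two follow from bounds on $w(\partial_jC-Df_\theta\,\partial_jX)$ and $w(Df_\theta\,\partial_jX)$. Neither involves a derivative of the layer.

Set $\kappa_{\mathcal D}=\gamma_{\mathcal D}-\delta_{\mathcal D}$ and $\kappa_{\mathcal U}=\gamma_{\mathcal U}+\delta_{\mathcal U}$, and assume $\kappa_{\mathcal D}>0$. Define $m(\beta)$ and $\beta_{\rm crit}$ as in Section 1. Enlarging constants if necessary, take $s_{\mathcal D}>\omega\kappa_{\mathcal D}$ and $s_{\mathcal U}>0$. Finally, let

$$
\delta(\beta)=\delta_{\mathcal D}\beta+\delta_{\mathcal U}(1-\beta),\quad s(\beta)=s_{\mathcal D}\beta+s_{\mathcal U}(1-\beta),\quad \sigma(\beta)=s(\beta)-\omega[m(\beta)]_+>0 .
$$

We often omit the argument $\beta$. The three right-hand sides in Condition 3.1 are then $-(m+\delta)\bar E$, $\delta\bar E$, and $s\bar E$.

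## 4 Switching Certificates

We first show why jumps cannot be charged one at a time (Proposition 4.1). An identity then collects them into a drift term and a historical term (Propositions 4.2 and 4.3). This gives the threshold (Theorem 4.4), its exactness (Theorems 4.5 and 4.6), and its estimation (Theorem 4.8).

### 4.1 Charging each switch is insufficient

**Proposition 4.1 (Unbounded local corrections).** *In the running example, for all $x,K>0$ there are smooth paths with $e_t\equiv e_0$ and $\mathbb E\int_0^1w(\dot y_t)\,dt\le x$ for which $\mathbb EJ_{\rm fan}\ge K$. Under entropic regularization with the same error, the prediction-decision channel $c^\top Dz(y)\dot y$ has magnitude $\varepsilon w(\dot y)/(4\tau)$ at a predicted tie.*

Both earlier corrections can thus be arbitrarily large in one example. The next two results show that the expected *signed* sum of jumps along these paths is at most $\varepsilon\sqrt{2x}$.

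### 4.2 An endpoint identity and the switching profile

For $z\in\mathcal S$, define its historical *predicted gap* and *unpredicted excess* by

$$
\Delta(z)=y_0^\top z+\tau\Omega(z)-v_\tau(y_0)\ge0,\qquad \xi(z)=c_0^\top(z-z_0)-\Delta(z).
$$

For a hard layer, $\xi(z)=e_0^\top(z-z_0)$.

**Proposition 4.2 (Endpoint identity).** *Let $T=\int_0^1(z_t-\omega z_t^*)^\top\dot c_t\,dt$. For every layer,*

$$
\ell_1-\ell_0=T+\int_0^1(z_1-z_t)^\top\dot e_t\,dt+\xi(z_1),\tag{1}
$$

$$
\Delta(z_1)=\int_0^1(z_t-z_1)^\top\dot y_t\,dt.\tag{2}
$$

Historical error enters (1) only through the final decision, and (2) limits which final decisions a response can reach. This motivates the *switching profile*

$$
\Psi(x)=\sup\{\mathbb E\xi(Z):\mathbb E\Delta(Z)\le x\},\qquad x\ge0,
$$

where $Z$ ranges over $\mathcal S$-valued random variables coupled with the history.

**Proposition 4.3 (Dual form).** *The profile is finite, nonnegative, nondecreasing, and concave. For $x>0$,*

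$$
\Psi(x)=\min_{\nu\ge0}\{\nu x+G(\nu)\},\qquad G(\nu)=\mathbb E\max_{z\in\mathcal S}\{\xi(z)-\nu\Delta(z)\}.\tag{3}
$$

*With $h=1/(1+\nu)$,*

$$
G(\nu)=\mathbb E\left[\frac{v_\tau(y_0)-v_\tau(y_0-hc_0)}{h}-c_0^\top z_0\right].\tag{4}
$$

### 4.3 The sharp decision threshold

For $\nu\ge0$, define the corrected slopes

$$
\kappa_{\mathcal D}^\nu=(1+\omega\nu)\kappa_{\mathcal D}-\nu s_{\mathcal D}-\frac{G(\nu)}{\bar E},\qquad
\kappa_{\mathcal U}^\nu=(1+\omega\nu)\kappa_{\mathcal U}+\nu s_{\mathcal U}+\frac{G(\nu)}{\bar E}.
$$

**Theorem 4.4 (Alignment threshold for every decision layer).** *Fix a layer, a history, $\omega\in\{0,1\}$, and a mean effort $\bar E$.*

*(a) Every admissible response with share $\beta$ satisfies*

$$
\mathbb E(\ell_1-\ell_0)\le W(\beta):=-m(\beta)\bar E+\Psi\big(\sigma(\beta)\bar E\big).\tag{5}
$$

*(b) For $\beta\in[0,1]$, $W(\beta)<0$ if and only if*

$$
\beta>\beta^\star:=\inf\left\{\frac{\kappa_{\mathcal U}^\nu}{\kappa_{\mathcal D}^\nu+\kappa_{\mathcal U}^\nu}:\ \nu\ge0,\ \kappa_{\mathcal D}^\nu>0\right\},\qquad\inf\varnothing:=1.\tag{6}
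$$

*(c) If the history is tie-free, no smaller threshold follows from $\Psi$, $\bar E$, and the constants. Specifically, for every $\beta\in[0,\beta^\star)$ there is a hard problem with at most three options and the same profile, in which a pathwise admissible response with mean effort $\bar E$ and share at least $\beta$ strictly increases expected loss.*

For regret, the argument of $\Psi$ is $(s-m)\bar E$ when $m\ge0$. Prediction movement that accompanies a certified gain on the oracle is not also available to cause switches.

**Recovering the continuous threshold.** Take any absolutely continuous regret path $r(ta)\ge0$ obeying slopes $\kappa_{\mathcal D},\kappa_{\mathcal U}$. Represent it by a hard layer with $\mathcal S=[0,1]$, $c_t=r(ta)$, and $y_t=c_t-M$, where $M>\max_tc_t$. There is no drift and $\Psi=0$, so (5) gives the inequality of Anonymous (2026, Theorem 4.4).

For any layer, taking $\nu=0$ gives

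$$
\beta_{\rm crit}\le\beta^\star\le\beta_{\rm crit}+\frac{\mathbb Ew(e_0)+\tau(\max\Omega-\min\Omega)}{(\kappa_{\mathcal D}+\kappa_{\mathcal U})\bar E}.
$$

This correction stays bounded as $\tau\downarrow0$.

**Calibrated predictors.** If $y_0$ and $y_1$ are measurable with respect to a $\sigma$-field $\mathcal F$, replacing $c_0$ by $\mathbb E[c_0\mid\mathcal F]$ leaves $\mathbb E\xi(z_1)$ unchanged. Part (a) therefore holds with that replacement in $\Psi$. In particular, if the layer is hard and $\mathbb E[c_0\mid\mathcal F]=y_0$, then $\beta>\beta_{\rm crit}$ suffices however often the decision switches.

### 4.4 Two exactness branches

Part (c) is allowed to change the decision problem. We now hold the problem fixed. In Theorems 4.5 and 4.6, assume that some $u\in\mathbb R^q$ satisfies $u^\top z=1$ on $\mathcal S$. A top-$k$ quota has $u=\mathbf 1/k$. In general, one can append a constant coordinate representing cost common to all decisions.

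For a facet $F$ of a polytope $\mathcal S$, let $\lambda_F$ be the affine function on $\operatorname{aff}\mathcal S$ that vanishes on $F$ and has range $[0,1]$ on $\mathcal S$. Let $1/\chi$ be the smallest positive value that any $\lambda_F$ takes at a vertex. The polytope is *2-level* if $\chi=1$. Every integral polytope of the form $\{z\in[0,1]^q:Hz=b\}$ is 2-level, because each facet fixes one coordinate. This covers top-$k$ allocation, assignment, and unit-capacity flow.

**Theorem 4.5 (Exactness characterizes 2-level polytopes).** *Let the layer be hard and let $\mathcal S$ be a polytope. Fix $\beta$ and $\bar E$.*

*(a) Suppose $\mathcal S$ is 2-level and the history is tie-free. For raw cost, the supremum of $\mathbb E(\ell_1-\ell_0)$ over structural maps with this history and pathwise admissible responses equals $W(\beta)$.*

*(b) Under the same assumptions, if $m\ge-s$, the regret bound $W(\beta)$ is approached by pathwise admissible responses on $\operatorname{conv}(\mathcal S\cup\{0\})$. The historical vectors are changed only by multiples of $u$, and $\Psi$ is unchanged.*

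*(c) If $\mathcal S$ is not 2-level, there is a tie-free history for which the raw-cost supremum over all admissible responses is strictly below $W(\beta)$.*

For other problems, the exact profile measures prediction movement directly:

$$
\Psi^\circ(x)=\sup\{\mathbb E\xi(z(Y)):Y\text{ integrable},\ \mathbb Ew(Y-y_0)\le x\}.
$$

**Theorem 4.6 (Exact raw-cost value for every layer).** *For every layer and history, the supremum of the expected raw-cost change over structural maps and admissible responses with given $\beta,\bar E$ is*

$$
-m\bar E+\Psi^\circ(s\bar E).
$$

*Always $\Psi^\circ\le\Psi$. For a hard layer over a polytope and $x>0$,*

$$
\Psi^\circ(x)\ge\Psi(x/\chi)\ge\Psi(x)/\chi .
$$

The profile can also be bounded by familiar properties of the predictor.

**Proposition 4.7 (Large cohorts).** *Let the layer be hard over a $0/1$ polytope whose adjacent vertices differ in at most $L$ coordinates. Suppose $\|e_0\|_\infty\le\varepsilon$ and each coordinate of $y_0$ has conditional density at most $\phi$ given the others. Then*

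$$
\Psi(x)\le2\varepsilon\sqrt{qL\phi x},\qquad
\beta^\star\le\beta_{\rm crit}+\frac{2\varepsilon}{\kappa_{\mathcal D}+\kappa_{\mathcal U}}\sqrt{\frac{L\phi\max\{s_{\mathcal D},s_{\mathcal U}\}}{\bar E/q}}.
$$

*The constant $2$ in the first bound cannot be reduced.*

Top-$k$ allocation has $L=2$. For fixed constants, its threshold bound depends on the cohort only through effort per borrower.

### 4.5 Historical data suffice to price switching

**Theorem 4.8 (Held-out historical certificate).** *Fix the predictor before drawing $n$ independent historical units, and suppose $\max_z\xi(z)\le B$ almost surely. Let $\widehat G$ be the sample version of (4), and set*

$$
\widehat\Psi(x)=\inf_{\nu\ge0}\{\nu x+\widehat G(\nu)\},\qquad
\epsilon_n=B\,\frac{\sqrt\pi+\sqrt{\log(1/\alpha)}}{\sqrt{2n}}.
$$

*With probability at least $1-\alpha$, simultaneously for all constants and all admissible responses,*

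$$
\mathbb E(\ell_0-\ell_1)\ge m\bar E-\widehat\Psi(\sigma\bar E)-\epsilon_n\ge-W(\beta)-2\epsilon_n .
$$

This is consistent with the historical nonidentification result of Anonymous (2026, Theorem 4.1). Condition 3.1 still requires causal evidence. Once that evidence is supplied, the switching cost requires no simulated responses.

## 5 Computing the Certificate

**Algorithm 1: Historical switching certificate**

**Input:** a fixed predictor, $n$ held-out historical units, the constants in Condition 3.1, and $\beta,\bar E,B,\alpha$.

1. Solve each historical decision problem at $y_0$.
2. For a trial value $\nu$, solve it again at $y_0-c_0/(1+\nu)$ and form $\widehat G(\nu)$ by (4).
3. Search over $\nu\ge0$ to minimize the convex function $\nu\sigma\bar E+\widehat G(\nu)$.
4. Certify improvement if the value found is below $m\bar E-\epsilon_n$. Otherwise abstain.

Each trial costs one optimizer call per unit. Stopping the search early preserves validity, because Theorem 4.8 covers every $\nu$ at once. The certificate compares response with no response under one predictor. Comparison with a different deployed predictor adds the cross-policy offset of Anonymous (2026, Corollary B.11).

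## 6 A Closed-Form Evaluation of the Certificate

In the running example, the cheapest way to switch with probability $r$ is to switch on $\{V\le r\}$. This uses expected gap $r^2/2$, so

$$
\Psi(x)=\varepsilon\min\{1,\sqrt{2x}\}.
$$

Take $\varepsilon=0.1$, $\kappa_{\mathcal D}=\kappa_{\mathcal U}=1$, and $s_{\mathcal D}=s_{\mathcal U}=2$. Solving $m\bar E=\Psi((2-\omega m)\bar E)$ with $m=2\beta-1$ gives Table 1.

Table 1: **Less effort requires more alignment.** The continuous formula gives $0.5$ in every column. An entry of $1$ means that no share is certified.

| Mean effort $\bar E$ | $1$ | $1/4$ | $1/16$ | $1/25$ | $1/50$ |
|---|---|---|---|---|---|
| $\beta^\star$, raw cost | 0.550 | 0.700 | 0.900 | 1 | 1 |
| $\beta^\star$, regret | 0.550 | 0.681 | 0.828 | 0.890 | 1 |

By Theorem 4.4(c), no entry can be lowered from the stated information. The dependence on effort is therefore unavoidable.

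## 7 Discussion

A hard decision does not prevent a sharp alignment guarantee. It adds a charge for the historical errors that a response can expose, and that charge can be measured before deployment.

The results have three limits. First, our $\delta$ bounds error drift, whereas the earlier $\delta$ bounds a channel through the optimizer's derivative. For a fixed smooth layer either certificate may be stronger, and both can be used. Second, sharpness is relative to Condition 3.1, so further knowledge of incentives may lower the threshold. Third, exactness for regret uses an added outside option. We do not determine the exact regret value for every unmodified problem and history.

## A Proofs of Structural Results

### A.1 Local corrections and the endpoint identity

*Proof of Proposition 4.1.* Let $r=\min\{1,\sqrt{x/2}\}$, $y_t=(0,d_t)$, and $c_t=(0,d_t+\varepsilon)$. If $V>r$, keep $d_t=V$. Otherwise choose a smooth path from $V$, with total variation at most $2r$, that crosses zero downward $k$ times and ends away from zero. Small oscillations allow any $k$.

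Expected prediction movement is at most $2r^2\le x$. Each downward crossing raises the loss by $\varepsilon$, so $\mathbb EJ_{\rm fan}\ge k\varepsilon r$.

With $\Omega(z)=\sum_iz_i\log z_i$, the second borrower receives $(1+e^{d/\tau})^{-1}$. At $d=0$ its derivative is $-1/(4\tau)$, and the true cost difference is $\varepsilon$. ∎

*Proof of Proposition 4.2.* We use the envelope argument of Milgrom & Segal (2002). Since $v_\tau$ is Lipschitz, $t\mapsto v_\tau(y_t)$ is absolutely continuous. Fix an interior $t$ at which this function and $y_t$ are differentiable. The function

$$
r\mapsto y_r^\top z_t+\tau\Omega(z_t)-v_\tau(y_r)
$$

is nonnegative and vanishes at $r=t$, so its derivative there is zero. Integrating, and repeating the argument for $v_0(c_t)$, gives

$$
v_\tau(y_1)-v_\tau(y_0)=\int_0^1z_t^\top\dot y_t\,dt,\qquad v_0(c_1)-v_0(c_0)=\int_0^1(z_t^*)^\top\dot c_t\,dt .
$$

Because $\Delta(z_1)=v_\tau(y_1)-v_\tau(y_0)-(y_1-y_0)^\top z_1$, the first equality proves (2). The second gives

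$$
\ell_1-\ell_0=c_0^\top(z_1-z_0)+\int_0^1(z_1-\omega z_t^*)^\top\dot c_t\,dt
=c_0^\top(z_1-z_0)+T+\int_0^1(z_1-z_t)^\top(\dot y_t+\dot e_t)\,dt .
$$

By (2), the term containing $\dot y_t$ equals $-\Delta(z_1)$. This proves (1). ∎

*Proof of Proposition 4.3.* The choice $Z=z_0$ gives $\Psi\ge0$, and $\Psi\le G(0)<\infty$. Monotonicity is immediate. Mixing two choices of $Z$ by an independent coin gives concavity.

If $\mathbb E\Delta(Z)\le x$, then $\mathbb E\xi(Z)\le\nu x+G(\nu)$ for all $\nu\ge0$. Conversely, let $\nu\ge0$ be a supergradient of $\Psi$ at $x>0$. Compactness and continuity give a measurable maximizer $Z_\nu$ of $\xi-\nu\Delta$. With $x'=\mathbb E\Delta(Z_\nu)$,

$$
G(\nu)=\mathbb E\xi(Z_\nu)-\nu x'\le\Psi(x')-\nu x'\le\Psi(x)-\nu x .
$$

This proves (3). For (4), maximize

$$
\xi(z)-\nu\Delta(z)=\frac{v_\tau(y_0)-(y_0-hc_0)^\top z-\tau\Omega(z)}{h}-c_0^\top z_0
$$

over $z$. ∎

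### A.2 From effort share to decision improvement

*Proof of Theorem 4.4(a).* By (1) and the first two bounds in Condition 3.1,

$$
\mathbb E(\ell_1-\ell_0)\le-(m+\delta)\bar E+\delta\bar E+\mathbb E\xi(z_1)=-m\bar E+\mathbb E\xi(z_1).\tag{7}
$$

Equation (2) and the third bound give $\mathbb E\Delta(z_1)\le s\bar E$. When $\omega=1$, subtracting $T$ from (2) also gives

$$
\Delta(z_1)-T=\int_0^1\big\{(z_t^*-z_1)^\top\dot y_t+(z_t^*-z_t)^\top\dot e_t\big\}\,dt\le\int_0^1\{w(\dot y_t)+w(\dot e_t)\}\,dt .
$$

Hence $\mathbb E\Delta(z_1)\le(s-m)\bar E$ in that case. For both losses, $\mathbb E\Delta(z_1)\le\sigma\bar E$. Thus $\mathbb E\xi(z_1)\le\Psi(\sigma\bar E)$, and (7) proves (5). ∎

*Proof of Theorem 4.4(b).* Since $\Psi\ge0$, the inequality $W(\beta)<0$ forces $m>0$ and hence $\sigma=s-\omega m$. By (3), it then implies that some $\nu\ge0$ satisfies

$$
0<(1+\omega\nu)m-\nu s-G(\nu)/\bar E=\kappa_{\mathcal D}^\nu\beta-\kappa_{\mathcal U}^\nu(1-\beta).\tag{8}
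$$

Conversely, (8) forces $m>0$ because $G\ge0$, and (3) then gives $W(\beta)<0$. Since $\kappa_{\mathcal U}^\nu\ge0$, inequality (8) holds exactly when $\kappa_{\mathcal D}^\nu>0$ and $\beta>\kappa_{\mathcal U}^\nu/(\kappa_{\mathcal D}^\nu+\kappa_{\mathcal U}^\nu)$. ∎

### A.3 The movement needed to select a vertex

Let $\mathcal S$ be a polytope and let $\mathcal L$ be the linear space parallel to its affine hull. The width is a norm on $\mathcal L$. For a vertex $z$, define

$$
\operatorname{gap}(y,z)=y^\top z-v_0(y),\qquad d(y,z)=\min\{w(g):z\text{ minimizes }(y+g)^\top z'\text{ over }z'\in\mathcal S\}.
$$

The minimum is a feasible linear program bounded below, so it is attained. Projecting onto $\mathcal L$ shows that the minimizer can be taken in $\mathcal L$, and it can be chosen measurably in $y$.

**Lemma A.1.** *For every $y$ and every vertex $z$,*

$$
\operatorname{gap}(y,z)\le d(y,z)\le\chi\operatorname{gap}(y,z).
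$$

*If $\chi>1$, there are a vertex $z$ and a vector $y$ with a unique minimizer such that $d(y,z)>\operatorname{gap}(y,z)>0$.*

*Proof.* Write $\lambda_F'$ for the linear part of $\lambda_F$. The tangent cone at $z$ is

$$
\mathcal T_z=\operatorname{cone}(\mathcal S-z)=\{r\in\mathcal L:\lambda_F'(r)\ge0\text{ for every facet }F\ni z\}.
$$

The vectors minimized at $z$ form its dual cone $\mathcal T_z^*$. Since $\mathcal S-\mathcal S$ is compact and convex, the minimax theorem gives

$$
d(y,z)=\inf_{n\in\mathcal T_z^*}\ \max_{r\in\mathcal S-\mathcal S}(n-y)^\top r=\max_{r\in K_z}(-y^\top r),\qquad K_z=\mathcal T_z\cap(\mathcal S-\mathcal S).\tag{9}
$$

Also $\operatorname{gap}(y,z)=\max_{r\in\mathcal S-z}(-y^\top r)$. The first claim therefore follows from

$$
\mathcal S-z\subseteq K_z\subseteq\chi(\mathcal S-z).
$$

The left inclusion is clear. For the right one, take $r\in K_z$ and a facet $F$. If $z\in F$, then $\lambda_F'(r)\ge0$. Otherwise $\lambda_F(z)\ge1/\chi$ and $\lambda_F'(r)\ge-1$. In both cases $\lambda_F(z+r/\chi)\ge0$, so $z+r/\chi\in\mathcal S$.

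Now suppose $\chi>1$. Choose a facet $F$ and a vertex $z$ with $0<\lambda_F(z)<1$. Take $x$ in the relative interior of $F$ and $z'\in\mathcal S$ with $\lambda_F(z')=1$. For $\eta\in(0,1)$, put

$$
r=x-\{(1-\eta)z+\eta z'\}\in\mathcal S-\mathcal S .
$$

Every facet $F'\ni z$ differs from $F$, so $\lambda_{F'}(x)>0$. Thus $\lambda_{F'}'(r)=\lambda_{F'}(x)-\eta\lambda_{F'}(z')>0$ for small $\eta$, and $r\in K_z$.

Let $y$ represent $\lambda_F'$. By (9),

$$
d(y,z)\ge\lambda_F(z)+\eta\{1-\lambda_F(z)\}>\lambda_F(z)=\operatorname{gap}(y,z)>0 .
$$

Both $d$ and $\operatorname{gap}$ are continuous in $y$. A small generic perturbation makes the minimizer unique and preserves the strict inequalities. ∎

### A.4 Responses that attain the bounds

It suffices to construct random paths $(c_t,y_t)$ and a total effort $R\ge0$, with constant paths when $R=0$. To realize them, let $O$ record these objects and let $f_\theta$ be the identity. Let $A$ put $\beta R$ on one beneficial coordinate and $(1-\beta)R$ on one undesirable coordinate. Define $(C,X)(O,a)=(c_t,y_t)$ at $t=\min\{1,\sum_ja_j/R\}$, using $t=0$ if $R=0$.

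For each vertex $z$ of a polytope, fix $n_z\in\mathcal L$ that is uniquely minimized at $z$ and has $w(n_z)=1$.

*Proof of Theorem 4.5(a) and (b).*

**Step 1: target and effort.** Both $\Delta$ and $\xi$ are affine, so randomization allows us to restrict $\Psi$ to vertex-valued $Z$. We may further mix $Z$, with small probabilities, with $z_0$ and with another vertex. Hence there are vertex-valued $Z$ with

$$
0<\mathbb E\Delta(Z)<\sigma\bar E
$$

and $\mathbb E\xi(Z)$ arbitrarily close to $\Psi(\sigma\bar E)$. Fix one, and choose $\zeta\in(0,1)$ with $(1+\zeta)\mathbb E\Delta(Z)\le\sigma\bar E$. Set

$$
R=\bar E\,\Delta(Z)/\mathbb E\Delta(Z).
$$

Then $\mathbb ER=\bar E$ and $(1+\zeta)\Delta(Z)\le\sigma R$. If $Z=z_0$, keep both paths constant. Assume below that $Z\ne z_0$.

**Step 2: predictions.** By Lemma A.1 with $\chi=1$, some $g_0\in\mathcal L$ with $w(g_0)=\Delta(Z)$ makes $Z$ optimal for $y_0+g_0$. Since

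$$
(y_0+g_0)^\top(Z-z_0)\ge\Delta(Z)-w(g_0)=0,
$$

the vertex $z_0$ is also optimal. Let $\mu>0$ be the least value of $\Delta$ among vertices other than $z_0$. Put

$$
g=g_0+\tfrac12\zeta\mu\,n_Z+bu,\qquad y_t=y_0+tg,
$$

with $b$ chosen so that $\max_{z\in\mathcal S}g^\top z=-mR$. Then $z_1=Z$, and

$$
w(g)\le(1+\zeta)\Delta(Z)\le\sigma R .
$$

For $t\le1-\zeta$ and any vertex $z\ne z_0$,

$$
y_t^\top(z-z_0)\ge(1-t)\mu-\tfrac12\zeta\mu>0 .
$$

Thus $z_t=z_0$ on $[0,1-\zeta]$.

**Step 3: errors.** Some facet $F$ contains $z_0$ but not $Z$. Since $u^\top z=1$ on $\mathcal S$, we can write $\lambda_F(z)=k^\top z$ for a vector $k$. Then $k^\top z_0=0$, and the 2-level property gives $k^\top Z=1$. Define

$$
\dot e_t=\delta R\,\big(k\,\mathbf 1\{t\le1-\zeta\}-u\big),\qquad c_t=y_t+e_t .
$$

For all $z\in\mathcal S$ we have $\dot e_t^\top z\in[-\delta R,0]$. Moreover, $\dot e_t^\top z_t=-\delta R$ at all times. Therefore

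$$
z_t^\top\dot c_t\le-(m+\delta)R,\qquad w(\dot e_t)\le\delta R,\qquad w(\dot y_t)\le\sigma R .
$$

The path derivatives are bounded by a constant times $R$, so they are integrable. For raw cost, the response is pathwise admissible.

**Step 4: loss.** The raw-cost change is

$$
c_0^\top(Z-z_0)+g^\top Z+(e_1-e_0)^\top Z\ \ge\ \xi(Z)+\Delta(Z)-mR-w(g)-\zeta\delta R .
$$

Its expectation is at least

$$
\mathbb E\xi(Z)-m\bar E-\zeta(\sigma+\delta)\bar E.\tag{10}
$$

Let $\zeta\downarrow0$ and then optimize over $Z$. Together with (5), this proves (a).

**Step 5: regret.** Run Steps 1–4 with $\sigma=s-[m]_+$. Put

$$
M=1+\max_{t\in[0,1],\,z\in\mathcal S}\big(|y_t^\top z|+|c_t^\top z|\big),
$$

which is integrable. Use the paths $y_t-Mu$ and $c_t+Mu$ on $\mathcal S^+=\operatorname{conv}(\mathcal S\cup\{0\})$. The rule always selects a vertex of $\mathcal S$ that is optimal for $y_t$, and the oracle always selects $0$. Steps 2–4 hold for any tie-breaking. The true-state bound is therefore unchanged, and (10) bounds the expected regret change from below.

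It remains to check widths on $\mathcal S^+$. The values of $\dot e_t^\top z$ still lie in $[-\delta R,0]$. The values of $g^\top z$ lie in the convex hull of $0$ and $[-mR-w(g),-mR]$. If $m\ge0$, this interval has length at most $(m+\sigma)R=sR$. If $-s\le m<0$, its length is $\max\{-mR,w(g)\}\le sR$. The response is thus pathwise admissible.

Finally, the shifts leave $\Delta$ and $\xi$ unchanged on $\mathcal S$, while $\Delta(0)>0$ and $\xi(0)<0$. The new vertex never attains the maximum in (3). Hence $G$ and $\Psi$ are unchanged. This proves (b). ∎

*Proof of Theorem 4.4(c).* We first reproduce $\Psi$ with two options. For a tie-free history, $\Delta$ vanishes only at $z_0$, where $\xi=0$. By compactness, $\max_z\{\xi(z)-\nu\Delta(z)\}\downarrow0$ as $\nu\to\infty$. Dominated convergence gives $G(\nu)\to0$, so $\Psi(0+)=0$ by (3). Also, $\Psi$ is constant beyond $b=\mathbb E\max_z\Delta(z)\in(0,\infty)$.

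Give two borrowers predicted costs $(0,b)$ and true costs $(0,b+b\Psi'(bV))$. Here $V$ is uniform on $(0,1)$ and $\Psi'$ is the right derivative. Switching with probability $r$ uses expected gap $br$. Since $\Psi'$ is nonnegative and nonincreasing, the largest expected excess at that probability is

$$
\int_0^rb\Psi'(bv)\,dv=\Psi(br).
$$

This tie-free problem on a segment therefore has profile $\Psi$. By Theorem 4.5(a) and (b), it now suffices to find $\beta'\ge\beta$ with $W(\beta')>0$ and $m(\beta')\ge-s(\beta')$.

If $\beta<\beta_{\rm crit}$, take $\beta'$ slightly below $\beta_{\rm crit}$. Then $m(\beta')$ is negative and close to zero, so both conditions hold.

If $\beta_{\rm crit}\le\beta<\beta^\star$, then $\Psi$ is not identically zero. Concavity and monotonicity give $\Psi>0$ on $(0,\infty)$, so $W(\beta_{\rm crit})>0$. Part (b) gives $W(\beta^\star)\ge0$. On $[\beta_{\rm crit},1]$, $\sigma$ is affine and $W$ is concave. Hence $W(\beta)>0$, and we take $\beta'=\beta$. ∎

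*Proof of Theorem 4.6.* The upper bound follows from (7) with $Y=y_1$, since $w(y_1-y_0)\le\int_0^1w(\dot y_t)\,dt$. The function $\Psi^\circ$ is bounded and, by mixing, concave. It is therefore continuous on $(0,\infty)$.

For the lower bound, fix $x<s\bar E$ and $Y$ with $\mathbb Ew(Y-y_0)\le x$. Choose $k$ with $w(k)=1$. Since $\Omega$ is bounded, for any $\zeta>0$ there is $M>0$ with

$$
k^\top\{z(-Mk)-z(Mk)\}\ge1-\zeta .
$$

Take $R=\bar E$ and use an independent coin to choose between two piecewise linear paths.

- With probability $1-\eta$, move the prediction from $y_0$ to $Y$ with the error fixed.
- With probability $\eta$, move the prediction to $Mk$ with the error fixed. Next, add $(\delta\bar E/\eta)k$ to the error with the prediction fixed. Finally, move the prediction to $-Mk$ with the error fixed.

Expected drift is $\delta\bar E$. Expected prediction movement is at most $x+\eta\{\mathbb Ew(y_0)+3M\}$, which is below $s\bar E$ for small $\eta$.

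Now add $tbu$ to $c_t$ for a constant $b$. This changes $T$ by $b$ and changes neither the decisions nor the widths. Choose $b$ so that $\mathbb ET=-(m+\delta)\bar E$. The response is admissible, and (1) gives

$$
\mathbb E(\ell_1-\ell_0)\ge-m\bar E-\zeta\delta\bar E+(1-\eta)\mathbb E\xi(z(Y))+\eta\,\mathbb E\xi(z(-Mk)).
$$

Let $\eta\downarrow0$ and then $\zeta\downarrow0$. Optimizing over $Y$ and letting $x\uparrow s\bar E$ proves the formula.

Applying (2) to the segment from $y_0$ to $Y$ gives $\Delta(z(Y))\le w(Y-y_0)$. Hence $\Psi^\circ\le\Psi$.

For a hard layer over a polytope, take a vertex-valued $Z$ with $\mathbb E\Delta(Z)\le x/\chi$. Let $g\in\mathcal L$ attain $d(y_0,Z)$, and set $Y=y_0+g+\eta n_Z$. Then $z(Y)=Z$, and Lemma A.1 gives $\mathbb Ew(Y-y_0)\le x+\eta$. Thus $\Psi^\circ(x+\eta)\ge\Psi(x/\chi)$. Let $\eta\downarrow0$. The last inequality in the theorem follows because $\Psi$ is concave and nonnegative. ∎

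*Proof of Theorem 4.5(c).* Take $y$ and $z$ from the second part of Lemma A.1. Scale $y$ so that $\operatorname{gap}(y,z)=x:=s\bar E$. Use the deterministic history with $y_0=y$ and an error $e_0$ that is uniquely maximized at $z$. Then $\Psi(x)=\xi(z)$, and every other vertex has excess at most $\xi(z)-a$ for some $a>0$.

If $\mathbb Ew(Y-y_0)\le x$, Markov's inequality gives $\Pr\{z(Y)=z\}\le x/d(y,z)<1$. Hence

$$
\Psi^\circ(x)\le\xi(z)-a\{1-x/d(y,z)\}<\Psi(x).
$$

Theorem 4.6 completes the proof. ∎

### A.5 Large cohorts

*Proof of Proposition 4.7.* Ignore coordinates that are constant on $\mathcal S$. As in the winner-gap argument of Beier & Vöcking (2006), define

$$
M_i=\min_{z_i=1}y_0^\top z-\min_{z_i=0}y_0^\top z .
$$

This equals $y_{0,i}$ plus a function of the other coordinates, so its density is at most $\phi$. Every vertex that differs from $z_0$ in coordinate $i$ has gap at least $|M_i|$.

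For $z\in\mathcal S$, write $z-z_0=\sum_ja_j(z^j-z_0)$, where $a_j\ge0$ and the $z^j$ are neighbors of $z_0$. In each coordinate, all nonzero differences $z^j_i-z_{0,i}$ have the same sign. Therefore

$$
\sum_i|M_i|\,|z_i-z_{0,i}|=\sum_ja_j\sum_i|M_i|\,|z_i^j-z_{0,i}|\le L\sum_ja_j\Delta(z^j)=L\Delta(z).
$$

For $\nu>0$, it follows that

$$
\xi(z)-\nu\Delta(z)\le\sum_i\big[\varepsilon-\nu|M_i|/L\big]_+ .
$$

Each summand has expectation at most $\phi L\varepsilon^2/\nu$. Minimizing $\nu x+q\phi L\varepsilon^2/\nu$ in (3) proves the first bound. The second follows from Theorem 4.4(b), using $m=(\kappa_{\mathcal D}+\kappa_{\mathcal U})(\beta-\beta_{\rm crit})$ and $\sigma\le\max\{s_{\mathcal D},s_{\mathcal U}\}$.

For equality in the first bound, take the cube, where $L=1$. Let the $y_{0,i}$ be independent and uniform on $[-1/(2\phi),1/(2\phi)]$, with $e_{0,i}=\varepsilon\operatorname{sign}(y_{0,i})$. For $r\le1/(2\phi)$, flipping every coordinate with $|y_{0,i}|\le r$ gives $\mathbb E\Delta=q\phi r^2$ and $\mathbb E\xi=2\varepsilon q\phi r$. ∎

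## B Proof of the Statistical Certificate

*Proof of Theorem 4.8.* For unit $i$, the function $G_i(\nu)=\max_z\{\xi_i(z)-\nu\Delta_i(z)\}$ is continuous, nonincreasing, and $[0,B]$-valued. Let $N_i(r)=\inf\{\nu\ge0:G_i(\nu)\le r\}$, with value $\infty$ if the set is empty. Then

$$
G_i(\nu)=\int_0^B\mathbf 1\{N_i(r)>\nu\}\,dr .
$$

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function deviates uniformly by more than $t$ with probability at most $2e^{-2nt^2}$. Its expected uniform deviation is therefore at most $\sqrt{\pi/(2n)}$. Applying this for each $r$ and integrating gives

$$
\mathbb E\sup_{\nu\ge0}|\widehat G(\nu)-G(\nu)|\le B\sqrt{\pi/(2n)} .
$$

Changing one unit changes the supremum by at most $B/n$. By the bounded-differences inequality (McDiarmid, 1989), it exceeds its mean by more than $B\sqrt{\log(1/\alpha)/(2n)}$ with probability at most $\alpha$.

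Outside that event, (3) gives $|\widehat\Psi(x)-\Psi(x)|\le\epsilon_n$ for every $x>0$. This event depends on neither the constants nor the response, so Theorem 4.4(a) yields both inequalities simultaneously. ∎
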